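# The Critical Error Exponent of the Inexact Proximal Point Method for Quasiconvex Minimization on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the subproblems of the proximal point method must be solved when the objective is a proper, lower semicontinuous, bounded below quasiconvex function on an $n$-dimensional Hadamard manifold. Suppose that the proximal parameters stay in a compact subset of $(0,\infty)$, that the iterates are bounded, and that the $k$-th subproblem is solved up to an error $O(k^{-b})$ in value. For $n\ge4$ the critical exponent is
$$b_n=1-\frac1{3\cdot2^{n-2}-1}.$$
If $b>b_n$, the objective values converge and every cluster point is critical, although the errors need not be summable. If $b<b_n$, both conclusions can fail on every Hadamard manifold of dimension $n$, even with strongly convex subproblems. The case $b=b_n$ is left open. For $n\le3$ it suffices that the errors tend to zero.

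**Keywords:** Proximal Point Method, Quasiconvex Function, Hadamard Manifolds, Nonsummable Errors, Nested Convex Sets.

## 1 Introduction

Consider the problem
$$\min_{x\in M}f(x),\tag{1.1}$$
where $M$ is a Hadamard manifold and $f:M\to\mathbb R\cup\{+\infty\}$ is quasiconvex. The proximal point method replaces (1.1) by a sequence of regularized problems, which in practice are solved approximately:
$$f(x^k)+\frac1{2\lambda_k}d^2(x^k,x^{k-1})\le\inf_{x\in M}\Big\{f(x)+\frac1{2\lambda_k}d^2(x,x^{k-1})\Big\}+\delta_k.\tag{1.2}$$
This criterion goes back to Auslender [2]. We ask how fast $\delta_k$ has to decrease.

The exact method on Hadamard manifolds is due to Ferreira and Oliveira [8] for convex functions. Papa Quiroz and Oliveira [13] studied it for quasiconvex ones. Baygorrea, Papa Quiroz and Maculan [5] admitted a residual in the manner of Rockafellar [14],
$$\epsilon^k\in\lambda_k\partial f(x^k)-\exp^{-1}_{x^k}x^{k-1}.\tag{1.3}$$
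They proved convergence of the iterates under summability conditions on the errors and an additional test that forces $f(x^k)$ to decrease. Recent work that relaxes summability relies on convexity or monotonicity. See Louzeiro, Serra and Vieira [10], who add a projection step, and Le, Mordukhovich and Théra [9], who use Tikhonov regularization.

Without a descent test, two facts about bounded sequences satisfying (1.2) are elementary. For convex $f$, the values converge as soon as $\delta_k\to0$. For arbitrary $f$ bounded below, they converge if $\sum\delta_k<\infty$. The obstacle between these cases is that small errors can carry the iterates uphill along a set of critical points, such as the one found by Whitney [18]. It is usually excluded by assuming that the critical values have empty interior, as in Benaïm, Hofbauer and Sorin [6].

We make no such assumption and locate the quasiconvex case exactly. Let $f$ be proper, lower semicontinuous and bounded below, and let $\lambda_k$ stay in a compact subset of $(0,\infty)$. For $n=\dim M\ge4$ put
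$$\mu=3\cdot2^{n-3},\qquad b_n=\frac{2\mu-2}{2\mu-1},\tag{1.4}$$
so that $b_4=10/11$, $b_5=22/23$ and $b_6=46/47$. Our results are the following.

- If $n\ge4$ and $\delta_k=O(k^{-b})$ with $b>b_n$, then along every bounded sequence the values converge and all cluster points are critical (Theorem 5.1). For $n\le3$ the condition $\delta_k\to0$ is enough (Theorem 5.2).

- If $n\ge4$ and $b<b_n$, then on every $M$ there are a locally Lipschitz quasiconvex function and a bounded sequence for which both conclusions fail (Theorem 7.1).

- For weakly convex $f$ with strongly convex subproblems and $n\ge4$, the critical exponent for the residuals in (1.3) is $b_n/2$ (Corollary 6.1 and Theorem 7.1).

Convergence of the iterates themselves cannot be expected with errors this large, since it fails already for constant $f$.

The main tool is Theorem 3.1, which shows that a path climbing through nested convex sets must be very long. Support functions serve as Lyapunov functions, as in the work of Manselli and Pucci [12] and Daniilidis et al. [7] on steepest descent curves. Related sums of distances to nested convex sets occur in online optimization [16]. We use an induction on slices of the space of normal directions, and each dimension costs a square root.

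Section 2 collects basic facts, and Section 3 proves the geometric inequality. Section 4 states the algorithm, and Section 5 proves convergence. Section 6 treats criterion (1.3), and Section 7 constructs the counterexamples.

## 2 Some Basic Facts on Hadamard Manifolds and Convex Sets

The letters $c,C$ denote positive constants that may change from line to line. We write $s_+=\max\{s,0\}$ and $Q=[-1,1]^{n-1}$. The symbol $\partial$ denotes the Fréchet subdifferential, and $x$ is *critical* if $0\in\partial f(x)$.

The following facts can be found in [3, 15]. The function $\frac12d^2(\cdot,p)$ is smooth, its gradient at $x$ is $-\exp_x^{-1}p$, and its Hessian is at least the identity. Let $E$ be a nonempty closed convex set and $p'$ its point nearest to $p$. Then
$$d^2(p,p')+d^2(p',x)\le d^2(p,x),\qquad x\in E.\tag{2.1}$$
The function $d(\cdot,E)$ is convex, and at $p\notin E$ its gradient is $\nu=-\exp_p^{-1}p'/d(p,p')$. Hence
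$$\langle\nu,\exp_p^{-1}x\rangle\le-d(p,E),\qquad x\in E.\tag{2.2}$$

The first lemma is a planar estimate of the type proved by Vitale [17].

**Lemma 2.1** *Let $H_1\le H_2\le\cdots$ be convex functions on $[-1,1]$ that are $B$-Lipschitz and satisfy $|H_k|\le B$. Then $\sum_k\|H_{k+1}-H_k\|_\infty^{3/2}\le C(B)$.*

**Proof.** Let $E_k=\{(q,h):H_k(q)\le h\le B\}$ and $\Delta=\|H_{k+1}-H_k\|_\infty$. Some point of $E_k$ lies at distance at least $c\Delta$ beyond a supporting line of $E_{k+1}$. The unit disc about this point lies in the unit neighborhood of $E_k$. A cap of the disc, of area at least $c\Delta^{3/2}$, lies outside the unit neighborhood of $E_{k+1}$. The areas of these neighborhoods telescope. ∎

The second lemma turns separation in $M$ into Euclidean separation.

**Lemma 2.2** *Let $\Omega\subset M$ be compact. There are finitely many bounded bi-Lipschitz charts $(y,z):\mathcal O\to\mathbb R^{n-1}\times\mathbb R$ with the following property. Let $p\in\Omega$, and let $E_1\subset E_2$ be nonempty closed convex sets not containing $p$. Then one of the charts contains $p$ and admits $q_1,q_2\in Q$ such that*
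$$z(x)-q_i\cdot y(x)\le z(p)-q_i\cdot y(p)-d(p,E_i),\qquad x\in E_i\cap\mathcal O,\quad i=1,2.\tag{2.3}$$

**Proof.** Let $\nu_i$ be the vector in (2.2) for $E_i$. Applying (2.2) for $E_2$ to the point of $E_1$ nearest to $p$ gives $\langle\nu_1,\nu_2\rangle\ge0$. The triples $(p,\nu_1,\nu_2)$ with $p\in\Omega$ and unit vectors satisfying this inequality form a compact set. So it suffices to find one chart that works near a given triple.

Take normal coordinates at its base point, with last axis along $\nu_1+\nu_2$. For nearby triples, each covector $\langle\nu_i,\cdot\rangle$ has the form $\alpha(dz-q\cdot dy)$ with $1/2\le\alpha\le2$ and $|q|\le2$. Write $(\Delta y,\Delta z)=x-p$, $w=\Delta z-q\cdot\Delta y$ and $s=d(p,E_i)$. Since $\exp_p^{-1}x=x-p+O(|x-p|^2)$, (2.2) yields
$$w\le-s/2+C(w^2+|\Delta y|^2).$$
On a small chart $C|w|\le1/2$, and therefore $w\le-s/3+2C|\Delta y|^2$. Replacing $z$ by $3(z-2C|y|^2)$ gives (2.3) with bounded slopes. A dilation of $y$ puts the slopes in $Q$. ∎

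For a subset $S$ of one of these charts, define
$$u_S(y)=\min_{q\in Q}\ \sup_{(y',z')\in S\cup\{(0,-B)\}}\{z'+q\cdot(y-y')\}.\tag{2.4}$$
Here $B$ is fixed so that $z-q\cdot y\ge1-B$ on the chart for all $q\in Q$. The function $u_S$ is concave, has a supergradient in $Q$ at every point, and increases with $S$. Moreover $u_S(y')\ge z'$ for $(y',z')\in S$.

## 3 An Inequality for Nested Convex Sets

We begin with running maxima of affine functions.

**Lem 3.1 (slicing).** *Let $F=[-1,1]^m$ with $m\ge1$. Let $h_0$ be continuous and convex on $F$, let $\ell_1,\dots,\ell_N$ be affine, and put $h_i=\max\{h_{i-1},\ell_i\}$. Fix a set $S$ of marked indices. For compact $G\subset F$ define*
$$D(G)=\sum_{i\in S}\max_G(h_i-h_{i-1}),\qquad V=\sum_{i<N}\|\nabla\ell_{i+1}-\nabla\ell_i\|_1.$$
*Then, for $0<\theta\le1$,*
$$D(F)\le\max_F(h_N-h_0)+2\theta V+\frac1\theta\sum_{l=1}^m\int_{-1}^1D(F\cap\{q_l=s\})\,ds.\tag{3.1}$$

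**Proof.** For a continuous convex function $g$ on $F$, let
$$\Psi(g)=\min_{\|q-q'\|_\infty\ge\theta}\max\{g(q),g(q')\}-\min_Fg.$$
This functional has three properties.

(i) If $g\le g'\le g+\Delta$, then $\Psi(g)\le\Psi(g')+\Delta$.

(ii) If $\pi=(-\min g)_+$, then $\Psi(g_+)=(\Psi(g)-\pi)_+$.

(iii) If $\ell$ is affine, then $\Psi(g+\ell)\le\Psi(g)+\theta\|\nabla\ell\|_1$.

The first two follow directly from the definition. For (iii), let $q_0$ minimize $g'=g+\ell$. Each point $q$ of an optimal pair for $g$ satisfies
$$g'(q)-g'(q_0)\le\Psi(g)+\|q-q_0\|_\infty\|\nabla\ell\|_1.$$
If both points are within $\theta$ of $q_0$, use the same pair for $g'$. Otherwise, take one of them, $q$, that is farther away. Use the pair formed by $q_0$ and the point of $[q_0,q]$ at distance $\theta$ from $q_0$. Convexity then gives (iii).

Put $g_i=h_{i-1}-\ell_i$ and $\pi_i=\max_F(h_i-h_{i-1})$. Then $(g_i)_+=h_i-\ell_i$, and (ii) gives
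$$\pi_i=\big[\Psi(h_{i-1}-\ell_i)-\Psi(h_i-\ell_i)\big]+(\pi_i-\Psi(g_i))_+.$$
The brackets are nonnegative. By (iii) and (i), their sum over all indices is at most
$$\Psi(h_0-\ell_1)-\Psi(h_N-\ell_N)+\theta V\le\max_F(h_N-h_0)+2\theta V.$$

On the segment joining an optimal pair for $g_i$, we have $h_i-h_{i-1}\ge(\pi_i-\Psi(g_i))_+$. Some coordinate projection of this segment has length at least $\theta$. Summing over $i\in S$ gives the last term of (3.1). ∎

**Definition 3.1** *Points $p_1,\dots,p_N\in M$ form an $r$-ladder if there are closed convex sets $E_1\subset\dots\subset E_N$ with $p_i\in E_i$ and*
$$d(p_i,E_j)\ge r\sqrt{i-j}\qquad(j<i).$$
*The height of the ladder is $Nr^2$, and its length is $\sum_id(p_i,p_{i+1})$.*

**Theorem 3.1** *Let $n\ge2$ and let $\Omega\subset M$ be compact. There is a constant $C$ such that, whenever $0<r\le\rho\le1\le L$, every $r$-ladder in $\Omega$ of length at most $L$ satisfies*
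$$Nr^2\le C\Big(L\rho^{3/2}+r\,L^{1-2^{2-n}}\rho^{-2^{1-n}}\Big).\tag{3.2}$$

**Proof.** Consecutive points are at least $r$ apart, so $Nr\le2L$. This proves (3.2) if $\rho^{-1/2}\ge L$. Assume from now on that $\rho^{-1/2}\le L$.

*Step 1: selecting blocks.* Divide the indices into consecutive blocks of size $w=\lceil\rho^2/r^2\rceil$, the last possibly shorter. Discard the first block and every block of length greater than $\sqrt\rho$. At most $1+L/\sqrt\rho$ blocks are discarded, and their total height is at most $4L\rho^{3/2}$.

For each remaining $i$, apply Lemma 2.2 to $p_i$ and $E_{i-w}\subset E_{i-1}$. At the cost of a constant factor in the number of points, keep only the indices assigned to one chart and lying in blocks of one parity. Call the resulting nonempty blocks $I_1,I_2,\dots$, and let $N'$ be their total size. It remains to prove
$$N'r\le CL^{1-2^{2-n}}\rho^{-2^{1-n}}.\tag{3.3}$$

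*Step 2: one slope for both scales.* Write $p_i=(y_i,z_i)$. Let $v_k$ be the function (2.4) for the points indexed by $I_1\cup\dots\cup I_{k-1}$. Indices in different blocks differ by more than $w$. Thus (2.3) gives
$$v_k(y_i)\le z_i-\rho,\qquad v_{k+1}(y_i)\ge z_i\qquad(i\in I_k).\tag{3.4}$$

For $i\in I_k$, let $q_i'$ be the slope in (2.3) for $E_{i-1}$, and let $q_i''\in Q$ be a supergradient of $v_k$ at $y_i$. If $j<i$ and $j\in I_{k'}$, then
$$z_j+r\le z_i+q_i'\cdot(y_j-y_i).$$
By (3.4) we also have
$$v_{k'}(y_j)+\rho\mathbf 1_{k'<k}\le v_k(y_j)\le v_k(y_i)+q_i''\cdot(y_j-y_i).$$
Define $\ell_i(q)=z_i+v_k(y_i)-2q\cdot y_i$ and $\bar q_i=(q_i'+q_i'')/2$. Adding the two inequalities, we obtain
$$\ell_i(\bar q_i)\ge\ell_j(\bar q_i)+r+\rho\mathbf 1_{k'<k}.\tag{3.5}$$

List the functions $\ell_i$ in order and mark them. After each block $I_k$, insert unmarked copies $\ell_i+\rho$, $i\in I_k$. Start the running maximum from a sufficiently low constant that depends only on the chart. All these functions are uniformly bounded and Lipschitz on $Q$. The extended list has $V\le CL$, and (3.5) gives $D(Q)\ge N'r$.

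A *slice* is a subset of $Q$ obtained by fixing some coordinates. Let $D_m$ be the supremum of $D(F)$ over slices $F$ of dimension $m$.

*Step 3: slices of dimension one.* Let $F$ be such a slice. Let $H_k$ be the running maximum on $F$ just before $I_k$, so that $H_{k+1}$ includes $I_k$ and its copies. Put $\Delta_k=\max_F(H_{k+1}-H_k)$.

If $I_k$ contributes to $D(F)$, then $\ell_i(q)>H_k(q)$ for some $i\in I_k$ and $q\in F$. The copy $\ell_i+\rho$ then forces $\Delta_k\ge\rho$. Apply (3.1) to the marked functions of this block, with $h_0=H_k$ and $\theta=\sqrt\rho$. Their gradient variation is at most $C\sqrt\rho$. Hence the block contributes at most
$$\Delta_k+C\rho+\rho^{-1/2}\int_F(H_{k+1}-H_k)\le C\rho^{-1/2}\Big(\Delta_k^{3/2}+\int_F(H_{k+1}-H_k)\Big).$$
Summing over $k$ and using Lemma 2.1, we get $D_1\le C\rho^{-1/2}$.

*Step 4: induction on the dimension.* Applied to the whole list, (3.1) gives
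$$D_m\le C(1+\theta L+D_{m-1}/\theta),\qquad0<\theta\le1.$$
Set $A_1=\rho^{-1/2}$ and $A_m=\sqrt{LA_{m-1}}$, so that $1\le A_m\le L$. The choice $\theta=\sqrt{A_{m-1}/L}$ shows inductively that $D_m\le CA_m$. For $m=n-1$ this is (3.3). ∎

## 4 Definition of the Problem and the Algorithm

We consider (1.1) under two assumptions.

**(H1)** $f$ is proper, lower semicontinuous and bounded below, and its sublevel sets are geodesically convex.

**(H2)** $0<\underline\lambda\le\lambda_k\le\bar\lambda<\infty$ for all $k$.

**Algorithm.**

*Initialization:* Choose $x^0\in\operatorname{dom}f$ and tolerances $\delta_k\ge0$.

*Iterative step:* Given $x^{k-1}$, take any $x^k$ satisfying (1.2).

Each subproblem is coercive and lower semicontinuous, so the step is well defined.

**Lemma 4.1** *Under (H1) and (H2), the following hold.*

*(a) $f(x^k)\le f(x^{k-1})+\delta_k$.*

*(b) $f(x^k)\le f(x)+d^2(x,x^{k-1})/(2\underline\lambda)+\delta_k$ for every $x\in M$.*

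*(c) If $f(x)\le f(x^k)$, then $d(x^k,x)\le d(x^{k-1},x)+\sqrt{2\bar\lambda\delta_k}$.*

**Proof.** Items (a) and (b) follow from (1.2). For (c), let $p$ be the point of $\{f\le f(x^k)\}$ nearest to $x^{k-1}$. By (2.1) and (1.2),
$$d^2(p,x^k)\le d^2(x^k,x^{k-1})-d^2(p,x^{k-1})\le2\lambda_k\delta_k.$$
Also $d(p,x)\le d(x^{k-1},x)$ by (2.1). The triangle inequality finishes the proof. ∎

The iterates may take long descending steps. The next lemma shows that any net ascent nevertheless produces a ladder whose length is controlled by the errors alone.

**Lemma 4.2** *Assume (H1) and (H2). Let $k<l$ and $f(x^l)>f(x^k)$, and suppose that $\delta_j\le\delta$ for $k<j\le l$. Then some of the iterates form a $\sqrt{2\underline\lambda\delta}$-ladder of height at least $\frac23\underline\lambda\,(f(x^l)-f(x^k))$ and length at most $(l-k)\sqrt{2\bar\lambda\delta}$.*

**Proof.** Put $s_i=f(x^k)+3(i-1)\delta$, and let $N$ be the largest $i$ with $s_i<f(x^l)$. Then $3N\delta\ge f(x^l)-f(x^k)$. For $i\le N$, let $k_i$ be the last index in $[k,l]$ with $f(x^{k_i})\le s_i$. Set $p_i=x^{k_i}$ and $E_i=\{f\le s_i\}$.

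We have $k_i<l$, and $f(x^j)>s_i$ for $k_i<j\le l$. Lemma 4.1(a) gives $f(p_i)>s_i-\delta$, so the $k_i$ increase strictly. Item (c) with $x=p_i$ gives
$$d(p_{i+1},p_i)\le(k_{i+1}-k_i)\sqrt{2\bar\lambda\delta}.$$
Finally, for $j<i$ and $x\in E_j$, item (b) at step $k_i+1$ gives
$$d^2(x,p_i)\ge2\underline\lambda(s_i-s_j-\delta)\ge2\underline\lambda\delta\,(i-j).\qquad∎$$

## 5 Convergence Results

**Lemma 5.1** *Assume (H1), (H2) and $\delta_k\to0$. Suppose that, along a subsequence, $x^{k-1}\to a$ and both $f(x^{k-1})$ and $f(x^k)$ tend to $t\in\mathbb R$. Then $f(a)=t$ and*
$$f(x)\ge f(a)-d^2(x,a)/(2\underline\lambda)\qquad(x\in M).\tag{5.1}$$
*In particular, $a$ is critical.*

**Proof.** Lemma 4.1(b) gives $t\le f(x)+d^2(x,a)/(2\underline\lambda)$ for all $x$, including $x=a$. Lower semicontinuity gives $f(a)\le t$. ∎

### 5.1 Dimension at Least Four

**Theorem 5.1** *Let $n\ge4$ and assume (H1) and (H2). Let $\{x^k\}$ be a bounded sequence satisfying (1.2) with $\delta_k=O(k^{-b})$, where $b>b_n$. Then there are $C,\sigma>0$ such that*
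$$f(x^l)\le f(x^k)+Ck^{-\sigma}\qquad(l\ge k\ge1).\tag{5.2}$$
*Consequently $f(x^k)$ converges, and every cluster point is a critical point at which $f$ equals the limit.*

**Proof.** We may assume $b<1$. Suppose that $k<l\le2k$ and $f(x^l)>f(x^k)$. Lemma 4.2 gives an $r$-ladder of length at most $L$ in a fixed compact set, where
$$r=C_1k^{-b/2},\qquad L=C_2k^{1-b/2}.$$
Take $\rho=L^{-2/3}k^{-\varepsilon}$. Since $b>4/5$, we have $r\le\rho\le1$ for small $\varepsilon>0$ and large $k$. Note that $2^{2-n}-\frac232^{1-n}=1/\mu$. Theorem 3.1 therefore yields
$$f(x^l)-f(x^k)\le C\Big(k^{-3\varepsilon/2}+k^{-b/2+(1-b/2)(1-1/\mu)+\varepsilon}\Big).$$

The inequality $b>b_n$ is equivalent to $(1-b/2)(1-1/\mu)<b/2$. So both exponents are negative when $\varepsilon$ is small. After enlarging $C$ to cover small $k$, this proves (5.2) for $l\le2k$. Summing over dyadic intervals proves it for all $l$.

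It follows that $\limsup f(x^k)\le\liminf f(x^k)<\infty$. Lemma 5.1 gives the remaining assertion. ∎

### 5.2 Dimension at Most Three

For completeness, we show that no rate is needed in low dimensions. The last part of the proof adapts the density argument from the Morse–Sard theorem of Bates [4]. We use the nonsharp Mahler inequality [11]: a planar convex body $E$ with $0$ in its interior and its polar $E^\circ$ satisfy $|E|\,|E^\circ|\ge c$.

**Theorem 5.2** *Let $n\le3$ and assume (H1) and (H2). If $\{x^k\}$ is bounded and satisfies (1.2) with $\delta_k\to0$, then $f(x^k)$ converges and every cluster point is critical.*

**Proof.** Multiplying $M$ by a Euclidean factor, we may take $n=3$. The values are bounded by Lemma 4.1(b). Let $A$ be the set of cluster points that satisfy (5.1) and do not minimize $f$. If $\liminf f(x^k)<t<\limsup f(x^k)$, then $f(x^{k-1})\le t<f(x^k)$ infinitely often. Lemmas 4.1(a) and 5.1 then give $t\in f(A)$. It thus suffices to show that $f(A)$ is null.

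For $a\in A$ and small $s>0$, the set $\{f\le f(a)-s^2/(2\underline\lambda)\}$ is nonempty and at distance at least $s$ from $a$. Apply Lemma 2.2 to this set, and assign $a$ to a chart that occurs for a sequence $s\to0$. Let $A'$ consist of the points assigned to one chart.

Let $u_t$ be the function (2.4) for $A'\cap\{f\le t\}$. Subtract $|y|^2$ from both $u_t$ and the coordinate $z$. The $u_t$ are now strongly concave, and uniformly bounded and Lipschitz on a large disc $Y$. For $a\in A'$,
$$u_{f(a)}(y_a)\ge z_a,\qquad u_{f(a)-s^2/(2\underline\lambda)}(y_a)\le z_a-s\quad\text{for a sequence }s\to0.\tag{5.3}$$

For a bounded open set $G\subset\mathbb R^3$ and a large fixed $R$, consider the bounded nondecreasing functions
$$V_G(t)=|G\cap\{z\le u_t(y)\}|,\qquad V_*(t)=\int_{|q|\le R}\max_{y\in Y}\{u_t(y)-q\cdot y\}\,dq.$$
Suppose that $t<t'$, $u_t(y_a)\le z_0-s$ and $u_{t'}(y_a)\ge z_0$. Suppose also that $s$ is small and $G$ contains the $C\sqrt s$-ball about $(y_a,z_0)$. We claim that
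$$(V_G(t')-V_G(t))\,(V_*(t')-V_*(t))\ge cs^4.\tag{5.4}$$

Replacing $u_t$ by a convex combination with $u_{t'}$, we may assume $u_t(y_a)=z_0-s$. Let $\ell$ be a supporting affine function of $u_t$ at $y_a$, with slope $q_0$. Put $E=\{y:(u_t-\ell)(y_a+y)\ge-s\}$. This convex set lies between the centered discs of radii $cs$ and $\sqrt s$.

By concavity, $u_{t'}\ge\ell+s/2$ on $y_a+E/4$. So the first factor in (5.4) is at least $cs|E|$. For $q\in\frac s2E^\circ$, concavity gives $(u_t-\ell)(y_a+y)+q\cdot y\le s/2$ for all $y$. Hence the integrand of $V_*$ increases by at least $s/2$ at $q_0-q$, and the second factor is at least $cs^3|E^\circ|$. Mahler's inequality proves (5.4).

By (5.3) and (5.4), $V_G'V_*'\ge c$ at each point of $f(A'\cap G)$ where both derivatives exist. The outer measure of this set is therefore at most $C\int\sqrt{V_G'V_*'}\le C|G|^{1/2}$. Thus $f$ maps null subsets of $A'$ to null sets.

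It remains to consider points $a\in A'$ of outer density one. By (5.1), $|f(a')-f(a'')|\le C|a'-a''|^2$ on $A'$. Fix a large integer $m$. For small $s$, choose points of $A'$ within $s/m$ of $(y_a,z_a+2si/m)$, $1\le i\le m$. Along this chain, $f$ changes from $f(a)$ by at most $Cs^2/m$. Hence
$$u_{f(a)+Cs^2/m}(y_a)\ge z_a+s,\qquad u_{f(a)-s^2/m}(y_a)\le z_a.$$
For one fixed large $G$, (5.4) gives $V_G'V_*'\ge cm^2$ at $f(a)$ if both derivatives exist. Since $m$ is arbitrary, $f(a)$ lies in the null set where they are not both finite. ∎

## 6 Strongly Convex Subproblems

We call $f$ *$\kappa$-weakly convex* if $s\mapsto f(\gamma(s))+\kappa s^2/2$ is convex along every unit speed geodesic $\gamma$. If $\kappa\lambda_k<1$, the $k$-th subproblem is strongly convex with modulus $1/\lambda_k-\kappa$. This is the situation discussed in Section 7 of [5].

Under (1.3), $\epsilon^k/\lambda_k$ is a subgradient of the subproblem at $x^k$. The subgradient inequality then gives (1.2) with
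$$\delta_k=\frac{\|\epsilon^k\|^2}{2\lambda_k(1-\kappa\lambda_k)}.\tag{6.1}$$
Theorems 5.1 and 5.2 therefore have the following consequence.

**Corollary 6.1** *Assume (H1) and (H2), and let $f$ be $\kappa$-weakly convex with $\kappa\bar\lambda<1$. Let $\{x^k\}$ be bounded and satisfy (1.3). Suppose either that $n\ge4$ and $\|\epsilon^k\|=O(k^{-a})$ with $a>b_n/2$, or that $n\le3$ and $\|\epsilon^k\|\to0$. Then $f(x^k)$ converges and every cluster point is critical.*

## 7 Sharpness of the Exponent

Throughout this section $n\ge4$ and $T=\mu/(\mu-1)$, so that $1+T=2/b_n$. As in Whitney's example [18], we use nested boxes joined by paths of constant value. Each generation of boxes is subdivided in a single coordinate direction. The first lemma chooses these directions.

**Lemma 7.1** *For every $\varepsilon>0$ there are $\eta>0$ and a sequence $l_1,l_2,\ldots\in\{1,\dots,n-1\}$ with the following property. Put*
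$$m_l(j)=\#\{i\le j:l_i=l\},\qquad\beta_l(j)=\sup_{i\ge j}\{2m_l(i)-(1-\eta)i\}.$$
*Then every $\beta_l(j)$ is finite, and for infinitely many $J$,*
$$2j-m_l(j)+\beta_l(j)\le(T+\varepsilon)J\qquad\text{whenever }0\le j<J,\ l=l_{j+1}.\tag{7.1}$$

**Proof.** Let $\eta=1/(2R+1)$, where $R$ is a large integer. Put $v_l=2^{2-l}T/3$ for $l\ge2$, so that $T-v_{n-1}=1$.

We first build a word of large length $J$, rounding all positions to integers. Up to position $2TJ/3$, repeat the pattern $(1\,2)^R\,3$. For each $l\ge3$, fill the positions between $(T-2v_l)J$ and $(T-v_l)J$ with the letter $l$.

Write $g_l(i)=2m_l(i)-(1-\eta)i$. For $l=1,2$, we have $|g_l|\le2$ in the initial part, and $g_l$ decreases afterwards. For $l\ge3$, $g_l(i)$ is nonpositive and equals $-i+O(\eta J)$ before the part assigned to $l$. During that part it rises to $(3v_l-T+O(\eta))J$, and then it decreases. Since $3v_l\le T/2$, we obtain for every $l$
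$$g_l\le2\ \text{ on the whole word},\qquad g_l(J)\le0.\tag{7.2}$$

Up to $O(\eta J)$, the left side of (7.1), computed within this word, is at most:

- $3j/2\le TJ$, for $l=1,2$;
- $j+v_lJ\le TJ$, for $l\ge3$ in its own part;
- $\max\{j,\,2j-TJ/2\}\le TJ$, for $l=3$ in the initial part.

Now concatenate such words with rapidly increasing lengths. Earlier words change these estimates by $o(J)$. By (7.2), later words increase each supremum by at most $2$. For large $R$, (7.1) therefore holds at the end of every sufficiently late word. ∎

**Proposition 7.1** *Let $\alpha>1+T$. There are $c_0>0$, a bounded set $Z$ of quadruples $(t,y,z,q)\in[0,1]\times\mathbb R^{n-1}\times\mathbb R\times\mathbb R^{n-1}$, and elements $a_0,a_1\in Z$ with $t=0$ and $t=1$ respectively, such that:*

*(i) any two elements with $t<t'$ satisfy $z'-q'\cdot y'\ge z-q'\cdot y+c_0\sqrt{t'-t}$;*

*(ii) for arbitrarily small $r$, one can go from $a_0$ to $a_1$ within $Z$ in at most $r^{-\alpha}$ steps, each moving $(y,z)$ by at most $r$.*

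**Proof.** Apply Lemma 7.1 with $\varepsilon<\alpha-1-T$. Fix an even integer $K$ with $K^\eta\ge16$, and put $c_0=1/(2K^2)$. Constants below may depend on $K$.

*Step 1: boxes.* Boxes of generation $j$ lie in $\mathbb R^{n-1}$ and have half-widths
$$W_{l,j}=4^{-j}K^{\beta_l(j)-m_l(j)}.$$
Since $\beta_l$ is nonincreasing, $W_{l,j+1}\le W_{l,j}/4$. For $l=l_{j+1}$ we have $W_{l,j+1}\le W_{l,j}/(4K)$.

We can therefore place $2K$ boxes of generation $j+1$ in each box of generation $j$, so that their concentric doubles have disjoint interiors and stay in the parent. We shift their centers from the parent's center only in direction $l_{j+1}$, using the same shifts in every parent. List each of these boxes $K/2$ times. This gives $K^2$ children, and hence a box $Y_w$ with center $y_w$ for every finite word $w$ in the alphabet $\{1,\dots,K^2\}$.

Let $I_{l,j}$ be the projection on the $l$-th axis of the union of the doubled boxes of generation $j$. Its measure is at most $4(2K)^{m_l(j)}W_{l,j}$. By the definition of $\beta_l$,
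$$K^{-j}W_{l,j}^{-2}|I_{l,j}|\le4\cdot8^jK^{-\eta j}\le4\cdot2^{-j}.$$
For a large constant $B$, we can thus define a convex Lipschitz function $\psi(y)=\sum_l\psi_l(y_l)$ by
$$\psi_l''=B\sum_{j\ge0}K^{-j}W_{l,j}^{-2}\mathbf 1_{I_{l,j}}.$$

*Step 2: concave levels.* Rescale a fixed smooth cutoff to obtain $0\le\chi_w\le1$, equal to $1$ on $Y_w$ and supported in its double. Each word $w$ of length $j$ receives an *entry level* $U_w$ with value $t_w$ and an *exit level* $U_w^+$ with value $t_w^+$. Starting from $U_\emptyset=-\psi$ and $t_\emptyset=0$, define
$$\begin{aligned}
U_w^+&=U_w+K^{-j}\chi_w,& t_w^+&=t_w+K^{-2j},\\
U_{w1}&=U_w+c_0K^{-j}\chi_w,& t_{w1}&=t_w,\\
U_{w(i+1)}&=U_{wi}^++c_0K^{-j}\chi_w,& t_{w(i+1)}&=t_{wi}^+.
\end{aligned}$$

Since $\sum_i\chi_{wi}\le\frac K2\chi_w$, the exit level of the last child is at most $U_w^+$, and its value is $t_w^+$. Order the levels by depth-first traversal: entry of $w$, then its children, then exit of $w$. Both the functions and their values are nondecreasing in this order.

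Each level is $-\psi$ plus a finite combination of cutoffs, in which each distinct box of generation $j$ has total coefficient at most $K^{1-j}$. Moreover,
$$D^2\chi_w(y)(\xi,\xi)\le C\sum_lW_{l,j}^{-2}\mathbf 1_{I_{l,j}}(y_l)\,\xi_l^2.$$
The supports of the cutoffs of distinct boxes in one generation have disjoint interiors. Hence all levels are concave when $B$ is large. They lie between $-\psi$ and $1-\psi$ on $\mathbb R^{n-1}$, so they are also uniformly Lipschitz.

*Step 3: the set $Z$.* Call $(t,y,z)$, with $y\in Y_\emptyset$, *admissible* if two conditions hold:

- $U(y)\le z\le1-\psi(y)$ for some level $U$ of value $t$;
- $z+c_0\sqrt{t'-t}\le U'(y)$ for every level $U'$ of value $t'>t$.

Attach to each admissible triple a supergradient $q$ of $U$ at $y$. The resulting quadruples form $Z$. The affine function $z+q\cdot(\cdot-y)$ dominates $U$, which proves (i).

We claim that the following triples are admissible:
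$$(t_w,y,U_w(y))\ \text{ for }y\in Y_w,\qquad(t_w^+,y,U_w^+(y))\ \text{ for }y\text{ in the parent box of }w.$$
For $w=\emptyset$, the parent box means $Y_\emptyset$.

Let $(t,y,z)$ be one of them, and let $U'$ have value $t'>t$. Take the longest prefix $v$ of $w$ with $t'\le t_v^+$, and let $j$ be its length. Then $y\in Y_v$ and $t'-t\le K^{-2j}$. If $v=w$, we are in the entry case, and $U'\ge U_{w1}$. Otherwise, let $vi$ be the next prefix of $w$. Then $t_{vi}^+<t'\le t_v^+$, so $vi$ is not the last child and $U'\ge U_{v(i+1)}$. In both cases $U'(y)\ge z+c_0K^{-j}$, which proves the claim.

*Step 4: chains.* Let $a_0$ and $a_1$ be the entry and exit points over $y_\emptyset$, and fix $J$ as in (7.1). We join the entry point over $y_w$ to the exit point over $y_w$ recursively.

If $w$ has length $J$, make one vertical jump of size $r=K^{-J}$. Otherwise, treat the children in order. For each child, move along the current level to its center, rise to its entry level, and cross it by the recursive rule. After the last child, return along its exit level to $y_w$ and rise to $U_w^+$.

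Every continuous piece has constant value $t$. It lies in $Z$ by Step 3, because a vertical segment between admissible triples of equal value is admissible. There are $O(K^{2J})$ pieces and jumps. By (7.1), the continuous pieces have total length at most
$$C\sum_{j<J}K^{2j}\big(W_{l_{j+1},j}+K^{-j}\big)\le CJK^{(T+\varepsilon)J}.$$
Cutting them into steps of size at most $r$ gives at most $CJK^{(1+T+\varepsilon)J}$ steps in all. For large $J$ this is at most $r^{-\alpha}$. ∎

**Theorem 7.1** *Let $M$ be any Hadamard manifold of dimension $n\ge4$, and let $0<b<b_n$ and $\lambda>0$. There are a locally Lipschitz, $\frac1{2\lambda}$-weakly convex, quasiconvex function $f$ with compact sublevel sets and a bounded sequence $\{x^k\}$ with the following properties.*

*(a) With $\lambda_k=\lambda$, the sequence satisfies (1.3) with $\|\epsilon^k\|\le\sqrt\lambda\,k^{-b/2}$, and hence (1.2) with $\delta_k=k^{-b}$.*

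*(b) The values $f(x^k)$ do not converge, and some cluster point is not critical.*

**Proof.** Apply Proposition 7.1 with $1+T<\alpha<2/b$.

*The function.* Fix $o,p\in M$ at distance $1$, and put $\phi_0=d^2(\cdot,o)$. Choose smooth functions $\phi_1,\dots,\phi_{n-1}$, supported in $B(p,1/4)$, such that $(\phi_1,\dots,\phi_{n-1},\phi_0-1)$ is a chart centered at $p$. For small $\tau>0$ and $a=(t_a,y_a,z_a,q_a)\in Z$, let $x_a$ have coordinates $(\tau y_a,\tau^2z_a)$. Put
$$\Phi_a=\phi_0-\tau\sum_lq_{a,l}\phi_l.$$
All the $\Phi_a$ are convex when $\tau$ is small. For small $\gamma>0$ define
$$f_a=\gamma\Big[c_0^2\tau^4t_a-\big(\Phi_a(x_a)-\Phi_a\big)_+^2\Big],\qquad f=\max\Big\{0,\ \phi_0-2,\ \sup_{a\in Z}f_a\Big\}.$$

Each $f_a$ is a nondecreasing function of a convex function, so $f$ is quasiconvex. The $f_a$ are constant on $\{\phi_0\ge2\}$ and have $C\gamma$-Lipschitz gradients. Hence $f$ is locally Lipschitz, and it is $\frac1{2\lambda}$-weakly convex for small $\gamma$. Its sublevel sets are compact, and $f(o)=0$ for small $\tau$.

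If $t_a<t_{a'}$, Proposition 7.1(i) gives
$$\Phi_{a'}(x_{a'})-\Phi_{a'}(x_a)\ge c_0\tau^2\sqrt{t_{a'}-t_a}.$$
Therefore $f(x_a)=f_a(x_a)=\gamma c_0^2\tau^4t_a$. Since $f\ge f_a$ and $\operatorname{grad}f_a(x_a)=0$, every $x_a$ is critical. For the same reason, so is every point of
$$G=\{\Phi_{a_1}\ge\Phi_{a_1}(x_{a_1}),\ \phi_0\le2\}.$$

Let $P(x)$ be the unique minimizer of $f+d^2(\cdot,x)/(2\lambda)$. The map $P$ is continuous, and its fixed points are the critical points of $f$. Let $R$ be the ray from $o$ pointing away from $p$. Near $R$, $f$ is a nondecreasing function of $d(\cdot,o)$. For $x\in R$, the minimizer of the subproblem on $R$ is therefore a local minimizer in $M$. By strong convexity it equals $P(x)$, and $P(x)\in[o,x]$.

*The sequence.* Put $e_k=\sqrt\lambda\,k^{-b/2}$, so that $\sum e_k=\infty$. A step of length at most $e_k$ to a critical point satisfies (1.3) with $\|\epsilon^k\|\le e_k$. Start at $x_{a_0}$ and repeat the following cycle forever.

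1. Choose a sufficiently small $r$ as in Proposition 7.1(ii), and wait until time $k_r=\lceil r^{-\alpha}\rceil$. Follow the chain to $x_{a_1}$. This ends by time $2k_r$. Its steps have length at most $Cr$, and $Cr\le e_{2k_r}$ because $\alpha b<2$.

2. Move radially outward to the sphere $\{\phi_0=2\}$, and along the sphere to $R$, in steps of length at most $e_k$. This path lies in $G$, since $\Phi_{a_1}$ is convex, vanishes at $o$, and equals $2$ on the sphere.

3. Descend to $o$ as follows. Move $x^{k-1}$ toward $o$ by $\min\{e_k,d(o,x^{k-1})\}$ to obtain $\tilde x$, and set $x^k=P(\tilde x)$. Then (1.3) holds with $\epsilon^k=\exp^{-1}_{x^k}\tilde x-\exp^{-1}_{x^k}x^{k-1}$. Its norm is at most $e_k$ because the three points lie on $R$.

4. Return to $x_{a_0}$ along the geodesic from $o$, in steps of length at most $e_k$. This geodesic consists of minimizers.

Each cycle is finite. Assertion (a) holds by construction and (6.1). The values $0$ and $\gamma c_0^2\tau^4$ both occur infinitely often, so $f(x^k)$ does not converge.

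Suppose that all cluster points were critical. By continuity of $P$, the steps in part 3 would tend to zero. Every point of $R\cap\{\phi_0\le2\}$ would then be a cluster point, and hence critical. This is impossible, since $f$ is Lipschitz and nonconstant on that segment. ∎

**Remark 7.1** *The rate in Theorem 5.1 cannot be replaced by $\sum\delta_k^p<\infty$ for any $p>1$. For the function above, go up and down the chain of depth $J$, for $J=1,2,\dots$. Cut the continuous pieces so finely that they contribute at most $2^{-J}$ to $\sum\delta_k$. The jumps contribute $O(K^{2J(1-p)})$ to $\sum\delta_k^p$. Thus the values oscillate although $\{\delta_k\}$ lies in every $\ell^p$ with $p>1$.*

## 8 Conclusion and Future Works

For bounded sequences under (H1) and (H2), we have found the critical decay exponent of the errors in the proximal point method. Up to dimension three, vanishing errors suffice, as they do for convex functions. From dimension four on, the exponent is $b_n$. It does not depend on the curvature, and it approaches the summability exponent $1$ exponentially fast as the dimension grows.

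In the decision model of Attouch and Soubeyran [1], applied to demand theory in [5], $-f$ is the utility of a convex preference. The error $\delta_k$ is the net gain that the agent may forgo in period $k$. Theorems 5.1 and 7.1 then give the critical rate at which these losses must shrink to guarantee that utility settles along bounded paths.

The borderline case $b=b_n$ remains open. Our counterexamples are weakly convex but are not shown to be differentiable, and we do not know whether the exponent is the same for functions with Lipschitz gradient.
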